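\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bdf}{\mathbf{f}}
\newcommand{\bL}{\mathfrak{L}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\Db}{\bar D}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
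\newtheorem{assumption}{Assumption}

\title{Amortized Neural Operators for Optimal Control:\\ A Short Proof of the Scaling Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amortized training solves a family of optimal control problems with one network, trained on the control cost itself. Xu, Han and Lai bound its generalization error by $\widetilde O(n^{-\beta/(m+2\beta)})$, where $n$ is the number of training tasks, $m$ is their intrinsic dimension, and $\beta>1$ is the smoothness of the optimal control. We give a short, self-contained proof of this bound, based on two observations. A H\"older function on a manifold is close to a maximum of polynomials, so the approximating network needs neither chart selection nor a partition of unity. The optimality gap is nonnegative on every task, so one exponential moment replaces the empirical process theory. The same proof gives the faster rate $\widetilde O(n^{-\beta/(m+1+\beta)})$. One correction is needed: the network size in the original statement does not count time as an input. Under the intended hypotheses its exponent must be $(m+1)/(m+2\beta)$ rather than $m/(m+2\beta)$. We prove that this change is necessary, and we recover the original size under the hypotheses as literally printed and for costs with quadratic growth.
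\end{abstract}

\section{Introduction}

Many applications require the same optimal control problem to be solved for a long sequence of initial states and environments. Xu, Han and Lai \cite{XHL} train a ReLU network to output the control directly, using the average cost over $n$ random tasks as the loss. Their main result \cite[Theorem~2]{XHL} is a scaling law in which the generalization error is governed by the intrinsic dimension of the tasks.

Their proof draws on two substantial theories. For approximation it invokes a theorem of Chen, Jiang, Liao and Zhao \cite{CJLZ}, which uses a partition of unity and separate subnetworks to determine the chart, to evaluate Taylor expansions, and to pair the two. For estimation it combines a covering bound from \cite{CJLZ} with symmetrization, Dudley's entropy integral and Hoeffding's inequality. We replace all of this by four short lemmas. The only outside results in our proof of the scaling law are Taylor's theorem, the Lebesgue number lemma, and the inequalities of Gr\"onwall and Jensen.

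\subsection{Problem Setup}

A \emph{task} $\omega=(B,\bx_0)$ consists of an environment function $B$ and an initial state $\bx_0\in\bR^D$. The cost of a control $\bu:[0,T]\to\bR^q$ is
\[
J_\omega(\bu)=\int_0^T L_B(t,\bx(t),\bu(t))\,\mathrm dt+M(\bx(T)),
\qquad \dot\bx=\bdf(t,\bx,\bu),\quad \bx(0)=\bx_0 .
\]
Let $\bu^*(\cdot\,;\omega)$ minimize $J_\omega$, and let $\mG^*:\omega\mapsto\bu^*(\cdot\,;\omega)$ be the solution operator. We identify an operator $\mG$ with the function $\bz=(t,B,\bx_0)\mapsto\mG(\omega)(t)$. Tasks are drawn from a product measure $\mu\times\rho$, and $\Gamma=\{\omega_i\}_{i=1}^n$ is an i.i.d.\ sample. The population and empirical risks are
\[
\mR(\mG)=\bE_\omega J_\omega(\mG(\omega)),\qquad
\mR_\Gamma(\mG)=\frac1n\sum_{i=1}^nJ_{\omega_i}(\mG(\omega_i)).
\]
Given a network class $\sG$, let $\widehat\mG$ be any measurably chosen minimizer of $\mR_\Gamma$ over $\sG$. We study its excess risk, where $\mE(\mG)=\mR(\mG)-\mR(\mG^*)$.

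\paragraph{Major Contributions.}
\begin{itemize}
\item \emph{Approximation by one maximum.} We subtract a polynomial penalty from each local Taylor polynomial and take the maximum. The network never has to locate its input on the manifold.
\item \emph{Estimation by one exponential moment.} Because no control beats $\bu^*$ on any task, the statistical error is the metric entropy divided by $n$, without a square root.
\item \emph{The correct network size.} The network input has one more dimension than the task. We show that this leaves the error bound of \cite{XHL} intact, and we determine its effect on the size exponent.
\end{itemize}

\subsection{Structure of the Paper}
Section~\ref{sec:thm} states the assumptions and the theorem, and compares it with the original statement. Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:size} settles the question of network size and is not used in that proof. Section~\ref{sec:related} discusses earlier work and the origin of each ingredient.

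\section{Scaling Law of Generalization Error}\label{sec:thm}

A network can receive $B$ only through finitely many coordinates, and \cite{XHL} uses its $k$ parameters. We likewise regard the manifold of environments as a subset of a Euclidean space. We allow up to $2k+1$ coordinates, which always suffice by Whitney's embedding theorem.

\begin{assumption}[Low-dimensional tasks]\label{as:dim}
The measures $\rho$ and $\mu$ are supported on compact Riemannian submanifolds $\mX$ and $\mM$ of dimensions $d$ and $k$, where $m:=d+k\ge1$. Boundaries and corners are allowed. The input set $\mZ=[0,T]\times\mM\times\mX$ lies in $[-E,E]^{\Db}$, where $E\ge1$ and $2\le\Db\le3(D+k)$.
\end{assumption}

\begin{assumption}[Lipschitz data]\label{as:lip}
The maps $\bdf$, $M$ and $L_B$, for every $B\in\mM$, are $\bL$-Lipschitz in each of their arguments, with respect to the maximum norm.
\end{assumption}

We take the H\"older class from \cite{CJLZ}, on which \cite{XHL} relies. Put $r=\dim\mZ=m+1$. Fix a finite atlas $(U_a,P_a)$ of $\mZ$ made of products of charts of the factors. Here $U_a$ is relatively open, the rows of the $r\times\Db$ matrix $P_a$ are an orthonormal basis of a tangent space, and $P_a|_{U_a}$ has a Lipschitz inverse. It follows that $\mZ$ has an $h$-net of $O(h^{-r})$ points for each $h\in(0,1]$.

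We write $g\in\mH^{s,\alpha}(\mZ)$ if $g=F_a\circ P_a$ on each $U_a$, where $F_a$ has bounded derivatives up to order $s$, and $\alpha$-H\"older derivatives of order $s$, on a convex set containing $P_a(U_a)$. Away from a boundary, convexity is arranged by shrinking the charts. At a boundary it is the usual convention that smooth functions extend.

\begin{assumption}[Smooth optimal control]\label{as:reg}
Every component of $\bu^*$ belongs to $\mH^{s,\alpha}(\mZ)$, for an integer $s\ge1$ and some $\alpha>0$. We put $\beta=s+\alpha>1$ and fix $R\ge\|\bu^*\|_\infty$.
\end{assumption}

\begin{definition}[Network classes]
The class $\sF(R,\kappa,l,p,K)$ consists of the scalar ReLU networks on $\bR^{\Db}$ with at most $l$ affine layers $(W_i,\mathbf b_i)$, at most $p$ neurons in each hidden layer, at most $K$ nonzero parameters, all parameters in $[-\kappa,\kappa]$, and output in $[-R,R]$. The class $\sG(q,R,\kappa,l,p,K)$ consists of the $q$-tuples of such networks.
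\end{definition}

The constants $C$, and those in $O(\cdot)$, may depend on $q,R,E,T,\bL,m,s,\alpha$, on the H\"older norm of $\bu^*$, and on the geometry of the atlas: the number, diameters and Lipschitz constants of its charts, and its Lebesgue number. Geometric data of this kind also enter the constants of \cite[Theorem~1]{CJLZ}, and hence those of \cite{XHL}. The constants have no further dependence on $D$, and none on $n$ or $h$.

\begin{theorem}[Generalization Error]\label{thm:main}
Let Assumptions~\ref{as:dim}--\ref{as:reg} hold, let $n\ge2$, and let $h\in[1/n,1]$. There is a class $\sG(q,R,1,l,p,K)$ with
\[
l=O(\log(\Db/h)),\qquad p=O(h^{-(m+1)}),\qquad K=O(h^{-(m+1)}+\Db),
\]
whose empirical risk minimizer satisfies
\begin{equation}\label{eq:master}
\bE_\Gamma\,\mE(\widehat\mG)\le C\Bigl(h^\beta+\frac{h^{-(m+1)}+\Db}{n}\,\log^2(\Db n)\Bigr).
\end{equation}
In particular, for $h=n^{-1/(m+2\beta)}$ and with $C_1=C\log^2\Db$,
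\begin{equation}\label{eq:law}
\bE_\Gamma\bigl[\mR(\widehat\mG)-\mR(\mG^*)\bigr]\le C_1\sqrt{n^{-\frac{2\beta}{m+2\beta}}+\frac{D+k}{n}}\;\log^{3/2}n .
\end{equation}
\end{theorem}

Inequality \eqref{eq:law} is the bound of \cite[Theorem~2]{XHL} without its two additional terms $C_2\sqrt{(\log n)/n}$ and $C_3n^{-\beta/(m+2\beta)}$. Their assumption that the cost is uniformly bounded is not needed. The choice $h=n^{-1/(m+1+\beta)}$ in \eqref{eq:master} gives $O(n^{-\beta/(m+1+\beta)}\log^2n)$ for fixed $D$. This is faster by a power of $n$, since $\beta>1$.

The two statements differ in the network size. With $\tau$ the reach of the manifolds, \cite{XHL} asserts the bound for
\begin{equation}\label{eq:orig}
l=\widetilde O(\log n),\qquad p,\,K=\widetilde O\bigl(n^{\frac{m}{m+2\beta}}\bigr),\qquad \kappa=O(\max\{1,E,\sqrt m,\tau^2\}).
\end{equation}
Our depth and weight bound satisfy \eqref{eq:orig}, but our $p$ and $K$ have exponent $(m+1)/(m+2\beta)$. The discrepancy arises because \cite{XHL} applies the approximation theorem in dimension $m$, whereas $\dim\mZ=m+1$. Whether \eqref{eq:orig} can be kept depends on how their Lipschitz hypothesis is read.
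\begin{itemize}
\item As printed, that hypothesis bounds $|L(t,\bx,\bu,B)-L(t',\bx',\bu',B')|$ with no term for $B$ on the right. Under this hypothesis, with $k\ge1$, we prove their theorem with \eqref{eq:orig} unchanged (Corollary~\ref{cor:orig}).
\item The intended hypothesis is evidently Assumption~\ref{as:lip}, that is, $B'=B$. Under it, the theorem with sizes \eqref{eq:orig} is false, and our exponent is the smallest that makes it true (Proposition~\ref{prop:lower}).
\end{itemize}

\section{Proof of Main Theorem}\label{sec:proof}

By Gr\"onwall's inequality, the trajectories driven by controls $\bu$ and $\bv$ differ by at most $\bL Te^{\bL T}\|\bu-\bv\|_\infty$. Hence
\begin{equation}\label{eq:lip}
|J_\omega(\bu)-J_\omega(\bv)|\le\bL^J\|\bu-\bv\|_\infty,\qquad \bL^J=\bL T+\bL^2T(T+1)e^{\bL T}.
\end{equation}
Optimality of $\bu^*$ and \eqref{eq:lip} show that, for every $\mG\in\sG$ and every task,
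\begin{equation}\label{eq:gap}
0\le\Phi_\mG(\omega):=J_\omega(\mG(\omega))-J_\omega(\mG^*(\omega))\le b:=2R\bL^J .
\end{equation}
The mean of $\Phi_\mG$ is $\mE(\mG)$. Its sample mean $\mE_\Gamma(\mG)$ differs from $\mR_\Gamma(\mG)$ by a quantity independent of $\mG$, so $\widehat\mG$ also minimizes $\mE_\Gamma$. Put $X_\mG=\mE(\mG)-2\mE_\Gamma(\mG)$. For any fixed $\bar\mG\in\sG$ we have $\mE(\widehat\mG)\le X_{\widehat\mG}+2\mE_\Gamma(\bar\mG)$, and therefore
\begin{equation}\label{eq:decomp}
\bE_\Gamma\,\mE(\widehat\mG)\le\underbrace{2\,\mE(\bar\mG)}_{\rm I}+\underbrace{\bE_\Gamma\sup_{\mG\in\sG}X_\mG}_{\rm II}.
\end{equation}
We bound the approximation error I and the statistical error II in turn.

\subsection{Approximation Error Term I}

Let $\sigma$ be the least even integer with $\sigma\ge\beta$. We write $|\cdot|$ for the Euclidean norm and $x_+=\max\{x,0\}$.

\begin{lemma}[Polynomial envelope]\label{lem:env}
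Let $g\in\mH^{s,\alpha}(\mZ)$ and $h\in(0,1]$. There are a matrix $\Pi$ with $O(1)$ orthonormal rows, and polynomials $S_\bc$ of degree at most $\sigma$ indexed by $N=O(h^{-r})$ points $\bc\in\mZ$, such that
\[
\bigl|g(\bz)-\max_\bc S_\bc(\Pi\bz)\bigr|\le Ch^\beta\qquad\text{for all }\bz\in\mZ .
\]
When expanded about $\Pi\bc$, the polynomial $S_\bc$ has coefficients of size $O(h^{-2})$.
\end{lemma}

\begin{proof}
By the Lebesgue number lemma there is $\lambda\in(0,1]$ such that every closed ball of radius $4\lambda$ in $\mZ$ lies in one chart. Let $V$ be the span of a $\lambda$-net of $\mZ$ and of the rows of all the $P_a$. Then $\dim V=O(1)$. Take an orthonormal basis of $V$ as the rows of $\Pi$.

Fix $\bc\in\mZ$ and a chart $U_a$ containing the $4\lambda$-ball about $\bc$. Evaluate at $P_a\bz$ the Taylor polynomial of $F_a$ of degree $s$ about $P_a\bc$. Since $P_a=P_a\Pi^\top\Pi$, the result is a polynomial $Q_\bc(\Pi\bz)$ whose coefficients about $\Pi\bc$ are $O(1)$. We claim that, for some $H=O(1)$,
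\begin{equation}\label{eq:taylor}
|g(\bz)-Q_\bc(\Pi\bz)|\le H\xi^\beta\quad\text{for all }\bz\in\mZ,\qquad\text{where }\xi=|\Pi(\bz-\bc)| .
\end{equation}
Both $\bz$ and $\bc$ are within $\lambda$ of $V$, so $|\bz-\bc|\le\xi+2\lambda$. If $\xi\le2\lambda$, then $\bz\in U_a$ and $|P_a(\bz-\bc)|\le\xi$, so \eqref{eq:taylor} is Taylor's theorem. If $\xi>2\lambda$, the left side is $O(1+\xi^s)=O(\xi^\beta)$.

Now define
\[
S_\bc(\bv)=Q_\bc(\bv)-Hh^{\beta-\sigma}|\bv-\Pi\bc|^\sigma .
\]
This is a polynomial because $\sigma$ is even, and its coefficients about $\Pi\bc$ are $O(h^{-2})$ because $\sigma-\beta<2$. Considering $\xi\le h$ and $\xi>h$ separately gives $\xi^\beta\le h^\beta+h^{\beta-\sigma}\xi^\sigma$. So \eqref{eq:taylor} yields
\[
S_\bc(\Pi\bz)\le g(\bz)+Hh^\beta\ \text{ for all }\bz\in\mZ,\qquad
S_\bc(\Pi\bz)\ge g(\bz)-2Hh^\beta\ \text{ if }|\bz-\bc|\le h .
\]
Take the maximum over the points $\bc$ of an $h$-net of $\mZ$.
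\end{proof}

The envelope translates directly into a network: compute a fixed list of monomials, form $N$ linear combinations, and take their maximum.

\begin{lemma}[Approximation error]\label{lem:approx}
Let $g\in\mH^{s,\alpha}(\mZ)$ with $|g|\le R$, and let $h\in(0,1]$. Some network in $\sF(R,1,l,p,K)$, with $l=O(\log(\Db/h))$, $p=O(h^{-r})$ and $K=O(h^{-r}+\Db)$, is within $Ch^\beta$ of $g$ on $\mZ$.
\end{lemma}

\begin{proof}
For $\bz\in\mZ$, the coordinates of $\by=\frac12\bigl(\mathbf 1+\Pi\bz/(E\sqrt{\Db})\bigr)$ lie in $[0,1]$. All the $S_\bc(\Pi\bz)$ are linear combinations of the same $O(1)$ monomials in $\by$, with coefficients bounded by some $A=O(\Db^{\sigma/2}h^{-2})$. Below, values are passed through layers by $x=x_+-(-x)_+$, and are clipped to an interval $[v,w]$ by $x\mapsto v+(x-v)_+-(x-w)_+$.

\emph{Monomials.} We use Yarotsky's construction \cite{Yar}. The tent map $\Delta(x)=2x_+-4(x-\frac12)_+$ preserves $[0,1]$, and there $\phi(x)=x(1-x)$ satisfies $4\phi=\Delta+\phi\circ\Delta$. Iterating this identity $j$ times shows that
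\[
\Bigl|x^2-\Bigl(x-\sum_{i=1}^j4^{-i}\Delta^{\circ i}(x)\Bigr)\Bigr|\le4^{-j-1}\qquad(0\le x\le1).
\]
By carrying the current iterate and the partial sum, a network of depth $O(j)$, with width and weights $O(1)$, computes the inner expression. Since $xx'=2\bigl(\frac{x+x'}2\bigr)^2-\frac12x^2-\frac12x'^2$, we can multiply two numbers in $[0,1]$ with error at most $4^{-j}$. Clipping each product to $[0,1]$ and repeating, we obtain every monomial of degree at most $\sigma$ with error at most $\sigma4^{-j}$. Choose $j=O(\log(\Db/h))$ so that $A4^{-j}\le h^\beta$.

\emph{Maximum.} One affine map now produces all $N$ values $S_\bc(\Pi\bz)$ with error $O(h^\beta)$. A binary tree of gates $\max\{x,x'\}=x'+(x-x')_+$ computes their maximum with $O(N)$ neurons and $O(1+\log N)$ layers. Finally, clip to $[-R,R]$. By Lemma~\ref{lem:env} the result is within $Ch^\beta$ of $g$.

After consecutive affine maps are merged, this network has depth $O(\log(\Db/h))$, width $O(N)$, and $O(N+j)$ neurons. Its first hidden layer has $O(1)$ neurons, and every later neuron has $O(1)$ inputs. So it has $O(N+j+\Db)=O(h^{-r}+\Db)$ nonzero parameters. They are $O(1)$, except in one layer, where they are $O(A)$.

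\emph{Weights.} Let $w_i\ge1$ be the least power of two bounding the parameters of layer $i$. Replace $W_i$ by $W_i/w_i$ and $\mathbf b_i$ by $\mathbf b_i/(w_1\cdots w_i)$. All parameters now lie in $[-1,1]$. By homogeneity of the ReLU, the output has been divided by $\prod_iw_i=2^\nu$, where $\nu=O(\log(\Db/h))$. Restore it by appending $\nu$ layers of the form $x\mapsto x_++x_+-(-x)_+-(-x)_+$. The size bounds are unchanged.
\end{proof}

\subsection{Statistical Error Term II}

\begin{lemma}[Counting networks]\label{lem:count}
Let $K\ge\max\{2,\kappa,l,p,\Db,E\}$ and $\delta\in(0,1]$. Then $\sG(q,R,\kappa,l,p,K)$ contains a $\delta$-net $\mN$ of itself, in the supremum norm on $\mZ$, with
\[
\log|\mN|\le qK\bigl((2l+9)\log K+\log(1/\delta)\bigr).
\]
\end{lemma}

\begin{proof}
It suffices to treat $q=1$. Pad each hidden layer to width $p$ with zeros, so that there are at most $K^4$ parameter positions. Split $[-\kappa,\kappa]$ into at most $3K/\eta$ intervals of length at most $\eta=\delta K^{-2l-1}$. Say that two networks have the same \emph{type} if they have the same depth, their nonzero parameters occupy the same positions, and corresponding nonzero parameters lie in the same interval. There are at most $K(1+3K^5/\eta)^K\le(K^{2l+9}/\delta)^K$ types.

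Each neuron sums at most $K$ nonzero terms, so by induction the outputs of layer $i$ are bounded by $K^{2i+1}$. For two networks of the same type, the largest difference $\delta_i$ between their outputs in layer $i$ therefore satisfies $\delta_i\le K^2\delta_{i-1}+\eta K^{2i}$, with $\delta_0=0$. Hence $\delta_i\le i\eta K^{2i}\le\delta$ for $i\le l$. Choose one member of the class from each type that occurs.
\end{proof}

\begin{lemma}[Statistical error]\label{lem:stat}
If $\mN\subset\sG$ is a finite $\delta$-net of $\sG$, then ${\rm II}\le3\bL^J\delta+\dfrac{2b\log|\mN|}{n}$.
\end{lemma}

\begin{proof}
We have $e^{-x}\le1-x/2$ on $[0,1]$. By \eqref{eq:gap} and independence, for each fixed $\mG$,
\[
\bE_\Gamma\,e^{nX_\mG/(2b)}=\Bigl(e^{\mE(\mG)/(2b)}\,\bE_\omega e^{-\Phi_\mG(\omega)/b}\Bigr)^n
\le\Bigl(e^{\mE(\mG)/(2b)}\Bigl(1-\frac{\mE(\mG)}{2b}\Bigr)\Bigr)^n\le1 .
\]
Summing over $\mN$ and applying Jensen's inequality gives $\bE_\Gamma\max_{\mG\in\mN}X_\mG\le2b\log|\mN|/n$. By \eqref{eq:lip}, moving $\mG$ to a nearest point of $\mN$ changes $X_\mG$ by at most $3\bL^J\delta$.
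\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take $l,p,K$ from Lemma~\ref{lem:approx}, and enlarge $K$ by a constant factor so that Lemma~\ref{lem:count} applies. Let $\bar\mG$ be obtained by applying Lemma~\ref{lem:approx} to each component of $\bu^*$. Then ${\rm I}=O(h^\beta)$ by \eqref{eq:lip}. Since $h\ge1/n$, both $l$ and $\log K$ are $O(\log(\Db n))$. Lemmas~\ref{lem:count} and~\ref{lem:stat} with $\delta=1/n$ give ${\rm II}=O(K\log^2(\Db n)/n)$. Inserting these bounds in \eqref{eq:decomp} proves \eqref{eq:master}.

Now let $h=n^{-1/(m+2\beta)}$. Then $h^{-(m+1)}/n=h^\beta h^{\beta-1}$, and $h^{\beta-1}\log^2n=O(1)$ because $\beta>1$. Also $\log(\Db n)=O(\log\Db\,\log n)$. Thus
\begin{equation}\label{eq:last}
\bE_\Gamma\,\mE(\widehat\mG)\le C\log^2\Db\,\Bigl(n^{-\frac{\beta}{m+2\beta}}+x\Bigr),\qquad x=\frac{(D+k)\log^2n}{n}.
\end{equation}
Since $\mE(\widehat\mG)\le b$, we may enlarge $C$ and replace $x$ by $\min\{1,x\}\le\sqrt x$. This gives \eqref{eq:law}.
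\end{proof}

The proof is unchanged if the class is required to have depth exactly $l$, since $\bar\mG$ can be padded with identity layers.

\section{Network Size and the Time Variable}\label{sec:size}

We first give two settings in which the original sizes suffice. The second describes the usual behavior of a smooth cost at an unconstrained minimum.

\begin{corollary}[The original sizes]\label{cor:orig}
Under Assumptions~\ref{as:dim}--\ref{as:reg}, the bound \eqref{eq:law} holds with $\kappa=1$, $l=O(\log(\Db n))$, $p=O(n^{m/(m+2\beta)})$ and $K=O(n^{m/(m+2\beta)}+\Db)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $k\ge1$, and the Lipschitz hypothesis holds as printed in \cite{XHL}, for arbitrary pairs $B,B'$;
\item[(b)] $J_\omega(\bu)-J_\omega(\mG^*(\omega))\le C\|\bu-\mG^*(\omega)\|_\infty^2$ for all tasks $\omega$ and all controls with $\|\bu\|_\infty\le R$.
\end{enumerate}
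\end{corollary}

\begin{proof}
(a) Taking $(t,\bx,\bu)=(t',\bx',\bu')$ in the hypothesis shows that $L_B$ does not depend on $B$. So for any fixed $B_0\in\mM$, the control $\bu^*(t;B_0,\bx_0)$ is optimal for every task. Apply Lemma~\ref{lem:approx} to it on $[0,T]\times\mX$, which has dimension $r=d+1\le m$, and give the inputs $B$ zero weight. The proof of Theorem~\ref{thm:main} then goes through with $h^{-m}$ in place of $h^{-(m+1)}$.

(b) Put $\epsilon=n^{-\beta/(m+2\beta)}$, and choose $h$ with $h^{-(m+1)}=n^{m/(m+2\beta)}$. Now ${\rm I}=O(h^{2\beta})$, and $h^{2\beta}=\epsilon^{2m/(m+1)}\le\epsilon$. In term II we have $h^{-(m+1)}/n=\epsilon^2$, and $\epsilon\log^2n=O(1)$. So \eqref{eq:last} holds, and \eqref{eq:law} follows as before.
\end{proof}

For general Lipschitz costs, time must be counted.

\begin{proposition}[The size exponent is sharp]\label{prop:lower}
Let $d,s\ge1$, $k\ge0$ and $\alpha\in(0,1]$. There is a control problem that satisfies Assumptions~\ref{as:dim}--\ref{as:reg}, has costs in $[0,1]$, and has the following property. For all $\gamma,a>0$, along an infinite sequence of $n$, every network $\mG$ with $\kappa,p,K\le n^\gamma$ and $l\le\log^an$ satisfies
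\[
\mE(\mG)\ge n^{-\frac{\gamma\beta}{m+1}-o(1)} .
\]
\end{proposition}

\begin{proof}
Take $T=q=1$, $\mX=[0,1]^d$ and $\mM=[0,1]^k$, with the uniform measures. A point of $\mM$ lists the coefficients of $B$ in $k$ fixed, linearly independent, bounded continuous functions. Thus $\mZ=[0,1]^r$ with $r=m+1$. For a function $g\in\mH^{s,\alpha}$ to be chosen, put
\[
\bdf=0,\qquad M=0,\qquad L_B(t,\bx,u)=\min\{1,|u-g(t,B,\bx)|\}.
\]
The optimal control is $g$, and $\mE(\mG)=\int_\mZ\min\{1,|\mG-g|\}$.

Fix a nonzero $\psi\in C_c^\infty((0,1)^r)$ with $0\le\psi\le\frac12$. For $j\ge1$ let $h_j=2^{-j^2}$, and divide the slab $2^{-j}\le t\le2^{1-j}$ of $\mZ$ into $N_j=2^{-j}h_j^{-r}$ cubes of side $h_j$. On the cube with lowest corner $\bc$ set $g(\bz)=\pm h_j^\beta\psi((\bz-\bc)/h_j)$, with independent fair signs. Set $g=0$ elsewhere in $\bR^r$. The bumps have disjoint supports, their $C^s$ norms are $O(h_j^\alpha)$, and their derivatives of order $s$ are uniformly $\alpha$-H\"older. Hence $g\in\mH^{s,\alpha}$ and $g$ is Lipschitz, whatever the signs, so the assumptions hold.

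Fix a function $\mG$. For $v\in\bR$ and $0\le w\le\frac12$ we have $\min\{1,|v-w|\}+\min\{1,|v+w|\}\ge2w$. So on each cube of slab $j$, at least one of the two signs contributes at least $h_j^{\beta+r}\int\psi$ to $\mE(\mG)$. By Hoeffding's inequality, such a sign is drawn on at least $N_j/4$ cubes, except with probability at most $e^{-N_j/8}$. Therefore
\[
\mathbb P\bigl(\mE(\mG)<2\delta_j\bigr)\le e^{-N_j/8},\qquad \delta_j=\tfrac18\,2^{-j}h_j^\beta\textstyle\int\psi .
\]

Let $\sG_j$ be the class with $\kappa=p=K=K_j:=4^{-j}N_j$, with $l=2^j$, and with no output bound. For large $j$, Lemma~\ref{lem:count} gives a $\delta_j$-net of $\sG_j$ whose cardinality has logarithm $O(2^jj^2K_j)=o(N_j)$. By a union bound and the Borel--Cantelli lemma, there is a choice of signs such that, for all large $j$, we have $\mE\ge2\delta_j$ on this net. Then $\mE\ge\delta_j$ on all of $\sG_j$.

Finally, $\delta_j=K_j^{-\beta/r-o(1)}$. For $n=\lfloor K_j^{1/\gamma}\rfloor$ and large $j$, every network in the statement belongs to $\sG_j$, and the claim follows.
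\end{proof}

Choose $\gamma$ strictly between $m/(m+2\beta)$ and $(m+1)/(m+2\beta)$. For large $n$, all networks of size \eqref{eq:orig} are covered by Proposition~\ref{prop:lower}. Along an infinite sequence of $n$, their excess risk then exceeds the bound of \cite{XHL} by a power of $n$, however they are trained. The same argument excludes every size exponent below $(m+1)/(m+2\beta)$.

\section{Related Works}\label{sec:related}

\textbf{Approximation on manifolds.}
The rate in Lemma~\ref{lem:approx} is known \cite{CJLZ,SH19,NI}; our contribution is the shorter route to it. Nagler and Langer \cite{NL} and Nagler \cite{Nag} obtain optimal results for dense networks with flexible width and depth. Their constructions localize the input, retrieve stored Taylor coefficients, and smooth across cell boundaries. None of these steps is needed here.

\medskip\noindent\textbf{Envelopes.}
Lemma~\ref{lem:env} is a higher-order, discrete form of McShane's extension formula \cite{McS}. The closest work we know is that of Bal\'azs \cite{Bal}, who uses finite McShane envelopes to estimate Lipschitz functions at rates set by the intrinsic dimension. He also treats weakly max-affine functions, which is the form our envelope takes when $\sigma=2$. Nakada and Imaizumi \cite{NI} combine Taylor polynomials by a maximum as well, but first cut them off with trapezoids. We keep the polynomials global, and the penalty does the localizing.

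\medskip\noindent\textbf{Standard ingredients.}
The remaining tools are known, and we included their proofs for completeness.
\begin{itemize}
\item \textbf{Network calculus.} The squaring network is due to Yarotsky \cite{Yar} and uses Telgarsky's sawtooth functions \cite{Tel}. Sharing one set of monomials among many polynomials comes from Petersen and Voigtlaender \cite{PV}. Trading large weights for depth appears in \cite{EPGB}.
\item \textbf{Entropy.} Lemma~\ref{lem:count} is the usual discretization of parameters \cite{SH20,CJLZ}. Proposition~\ref{prop:lower} adapts the bump construction of Kolmogorov and Tikhomirov \cite{KT}.
\item \textbf{Fast rates.} For nonnegative losses, it is classical that allowing a constant factor in front of the empirical risk gives a remainder of order $1/n$ \cite{BBM,LM}. The exponential moment in Lemma~\ref{lem:stat} is of the kind used by Catoni \cite{Cat}. We apply this principle to the optimality gap \eqref{eq:gap}, which training minimizes without ever observing it.
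\end{itemize}

\section{Conclusion}

The scaling law of \cite{XHL} follows from a maximum of penalized Taylor polynomials, a count of networks, and one exponential moment. The argument also separates two effects of the time variable. Time raises the size of the network needed for a given accuracy, and for Lipschitz costs this is unavoidable. It does not spoil the stated error bound, because the nonnegativity of the optimality gap more than compensates for the larger network.

\end{document}
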